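# SUPERLINEAR CONVERGENCE OF A SYMMETRIC RANK-ONE TRUST REGION METHOD WITH INFINITELY MANY SKIPPED UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region method based on the symmetric rank-one (SR1) update is known to converge $n+1$-step q-superlinearly if its Hessian approximations are bounded and its denominator test never causes an update to be skipped. This paper analyzes the method without these two assumptions, at a minimizer where the Hessian is positive definite and Hölder continuous. For approximate steps that satisfy the standard conditions and a mild consistency condition, convergence is one-step q-superlinear whenever the asymptotic fraction of skipped updates is at most $\log\tau_2/\log(\tau_2/\tau_1)$. Here $\tau_1$ and $\tau_2$ are the factors that shrink and enlarge the radius. This bound cannot be increased. For exact steps, and a test tolerance $r$ below a bound that depends only on $\tau_2$ and the condition number at the solution, it suffices that infinitely many updates are made, however rarely. In that setting a run that is not q-superlinear ends with a constant matrix, which either has norm at least of order $r^{-2}$ or satisfies an exact eigenvalue relation. Both cases occur.

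**Key words.** quasi-Newton method, symmetric rank-one update, trust region, skipped updates, superlinear convergence

**AMS subject classifications.** 65K05, 90C53

## 1. Introduction.

The symmetric rank-one (SR1) update is a common source of Hessian approximations in trust region methods. Because its denominator can vanish, implementations skip the update when the denominator is small. The classical theorems on its rate of convergence assume that this safeguard is never used. This paper studies the rate when it is used infinitely often.

We consider the problem

$$\text{minimize } f(x),\quad x\in R^n. \tag{1.1}$$

Given a symmetric matrix $B_k$, a step $s_k$, and $y_k=\nabla f(x_k+s_k)-\nabla f(x_k)$, the SR1 update is

$$B_{k+1}=B_k+\frac{v_kv_k^T}{s_k^Tv_k},\qquad v_k=y_k-B_ks_k. \tag{1.2}$$

It is made when

$$|s_k^Tv_k|\ge r\|s_k\|\|v_k\| \tag{1.3}$$

for a fixed $r\in(0,1)$, and it is skipped otherwise.

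Conn, Gould, and Toint [1991] showed that, along a convergent sequence of iterates, $B_k$ tends to the Hessian at the limit if (1.3) always holds and the steps are uniformly linearly independent. This yields q-superlinear convergence. Khalfan, Byrd, and Schnabel [1993] replaced linear independence by boundedness and positive definiteness of $B_k$, and obtained $n+1$-step q-superlinear and $2n$-step q-quadratic convergence for a line search method.

The work closest to ours is that of Byrd, Khalfan, and Schnabel [1996]. Their Theorem 2.7 gives $n+1$-step q-superlinear convergence of a trust region method without positive definiteness of $B_k$. It assumes that $\{B_k\}$ is bounded and that (1.3) holds at every iteration.

Kelley and Sachs [1998] gave conditions for local convergence of the SR1 iteration. Other later results concern altered methods. Spellucci [2001] obtains q-superlinear convergence with a modified update. Explicit superlinear rates are proved by Lin, Ye, and Zhang [2021] for greedy and random update directions, by Ye, Lin, Zhang, and Chang [2021] with a correction of the matrix, and by Wang, Fadili, and Ochs [2024] with regularization.

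We study the algorithm of Byrd, Khalfan, and Schnabel with its skipping rule in force. We assume a nondegenerate minimizer, as specified in (A1) below, but no bound on $B_k$. Let $\tau_1<1<\tau_2$ be the factors by which the radius is changed.

In §2 we treat approximate steps satisfying conditions (2.2)–(2.4). We prove one-step q-superlinear convergence when the asymptotic fraction of skipped updates is at most

$$\delta_*=\frac{\log\tau_2}{\log(\tau_2/\tau_1)} \tag{1.4}$$

(Theorem 2.5). With halving and doubling of the radius, half of all updates may be skipped. For every fraction in $(\delta_*,1)$ we construct a run that converges only linearly (Theorem 2.6).

In §3 we treat exact steps with $r\le r_*$. Here $r_*$ is at least a constant multiple of $1/(\kappa\sqrt{1+\log\kappa})$, where $\kappa$ is the condition number of the Hessian at the solution. In this case infinitely many updates suffice for q-superlinear convergence (Theorem 3.3). We also show that superlinear convergence can then fail in only two ways (Theorem 3.4), one of which has probability zero under a small random perturbation of a smooth strongly convex $f$ (Corollary 3.5). All of these rates are asymptotic.

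Throughout, $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. The letters $c$ and $C$ denote positive constants, independent of $k$, that may change between occurrences.

## 2. Convergence results.

Write $g_k=\nabla f(x_k)$. The step $s_k$ is an approximate solution of

$$\text{minimize } g_k^Ts+\tfrac12s^TB_ks\quad\text{subject to }\|s\|\le\Delta_k. \tag{2.1}$$

Let $\mathrm{pred}_k=-g_k^Ts_k-\frac12s_k^TB_ks_k$, $\mathrm{ared}_k=f(x_k)-f(x_k+s_k)$, and $\rho_k=\mathrm{ared}_k/\mathrm{pred}_k$. As in Byrd, Khalfan, and Schnabel [1996], we require that, for some $c_0>0$,

$$\mathrm{pred}_k\ge c_0\|g_k\|\min\{\Delta_k,\|g_k\|/\|B_k\|\}, \tag{2.2}$$

$$\|s_k\|<0.8\Delta_k\ \text{ implies }\ B_ks_k=-g_k. \tag{2.3}$$

**ALGORITHM 2.1.** Take $x_0$, a symmetric $B_0$, $\Delta_0>0$, $\eta\in(0,0.1)$, $r\in(0,1)$, and $0<\tau_1<1<\tau_2$. For $k=0,1,\dots$, while $g_k\ne0$:

1) Find $s_k$ with $\|s_k\|\le\Delta_k$ that satisfies (2.2) and (2.3).
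2) If $\rho_k>\eta$, accept the step: $x_{k+1}=x_k+s_k$. Otherwise reject it: $x_{k+1}=x_k$.
3) Set $\Delta_{k+1}=\tau_2\Delta_k$ if $\rho_k>0.75$ and $\|s_k\|\ge0.8\Delta_k$. Set $\Delta_{k+1}=\tau_1\Delta_k$ if $\rho_k<0.1$. In all other cases set $\Delta_{k+1}=\Delta_k$.
4) If (1.3) holds, apply (1.2), whether or not the step was accepted. Otherwise set $B_{k+1}=B_k$.

When $v_k=0$ the correction in (1.2) is taken to be zero. We denote by $\mathcal U$ the set of iterations at which (1.2) is applied. The other iterations are called *skipped*, and $N_k$ is the number of skipped iterations among the first $k$.

After an iteration that is both rejected and skipped, the same model is minimized again in a smaller ball. In Theorem 2.5 we ask that the two solutions be consistent:

$$\text{if } k\notin\mathcal U,\ x_{k+1}=x_k,\text{ and }\|s_{k+1}\|<0.8\Delta_{k+1},\text{ then }s_{k+1}=s_k. \tag{2.4}$$

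This holds for any solver that, having returned a quasi-Newton step for one radius, returns the same step for all larger radii. It is vacuous when no update is skipped.

*Assumption.*

(A1) The run is infinite. The points $x_k$ and $x_k+s_k$ lie in a compact convex set $D$, on a neighborhood of which $f$ is twice continuously differentiable. An interior point $x_*$ is the only stationary point and the only minimizer of $f$ in $D$. The matrix $A=\nabla^2f(x_*)$ is positive definite, and for some $\gamma>0$ and $\nu\in(0,1]$,

$$\|\nabla^2f(x)-A\|\le\gamma\|x-x_*\|^\nu\quad\text{for } x\in D.$$

If $f$ is strongly convex with a locally Hölder continuous Hessian, every infinite run satisfies (A1). Indeed, the iterates stay in a level set, and the radii are bounded because they increase only when $0.8\Delta_k\le\|x_{k+1}-x_k\|$.

Under the hypotheses of Theorem 2.7 of Byrd, Khalfan, and Schnabel [1996], their Theorem 2.1 and Lemma 2.2 give $x_k\to x_*$ and $s_k\to0$. A tail of the run then satisfies (A1) with $D$ a small ball, so their setting is contained in ours.

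Let $\mu$ and $L$ be the smallest and largest eigenvalues of $A$, let $\kappa=L/\mu$, and put

$$e_k=\|x_k-x_*\|,\qquad h_k=[f(x_k)-f(x_*)]^{1/2},\qquad \theta_k=\frac{\|v_k\|}{\|s_k\|},$$

$$\epsilon_k=\frac1\mu\max_{0\le\zeta\le1}\|\nabla^2f(x_k+\zeta s_k)-A\|.$$

By (A1) and compactness, $e_k$, $h_k$, and $\|g_k\|$ are within constant factors of one another. Since $h_k$ is nonincreasing,

$$\|s_k\|\le e_k+e_{k+1}\le Ch_k\quad\text{for accepted steps.} \tag{2.5}$$

Taylor's theorem gives

$$\|y_k-As_k\|\le\mu\epsilon_k\|s_k\|,\qquad |2\,\mathrm{ared}_k+2g_k^Ts_k+s_k^TAs_k|\le\mu\epsilon_k\|s_k\|^2, \tag{2.6}$$

and hence

$$|2(\mathrm{pred}_k-\mathrm{ared}_k)-s_k^T(A-B_k)s_k|\le\mu\epsilon_k\|s_k\|^2. \tag{2.7}$$

We first need control of $B_k$ that does not depend on the spacing of the updates. It is classical that on a quadratic function a nonzero SR1 update lowers the rank of the error matrix. When the error is positive semidefinite its trace also falls, a fact used by Lin, Ye, and Zhang [2021] and Wang, Fadili, and Ochs [2024]. For indefinite errors we use a weighted sum of the singular values $\sigma_1(E)\le\dots\le\sigma_n(E)$:

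$$\Phi(E)=\sum_{i=1}^nW^{n-i}\sigma_i(E),\qquad W=1+\frac4{r^2}.$$

This function is Lipschitz continuous, and $\Phi(E)\ge\|E\|$.

**LEMMA 2.1.** *Let $E$ be symmetric, $\|s\|=1$, $\theta=\|Es\|>0$, and $|s^TEs|\ge r\theta$. Then $E_+=E-Ess^TE/(s^TEs)$ satisfies $\Phi(E_+)\le\Phi(E)-r\theta/4$.*

*Proof.* Write $\sigma_i=\sigma_i(E)$ and $\sigma_0=0$. Since $\sigma_n\ge\theta$, there is a first index $j$ with $\sigma_j>r\theta/2$.

Let $i\le j$, and let $U$ be spanned by orthonormal eigenvectors of $E$ belonging to $\sigma_1,\dots,\sigma_{i-1}$. If $u_0$ is the orthogonal projection of $s$ on $U$, then

$$r\theta\le|u_0^TEs|+|(s-u_0)^TEs|\le\sigma_{i-1}+\theta\|s-u_0\|.$$

Thus the sine of the angle between $s$ and $U$ is at least $r/2$. Every $x=u+\alpha s$ with $u\in U$ therefore has $\|u\|\le2\|x\|/r$. Since $E_+s=0$,

$$\|E_+x\|=\|E_+u\|\le(1+1/r)\|Eu\|\le W\sigma_{i-1}\|x\|.$$

These vectors $x$ form a space of dimension $i$, so $\sigma_i(E_+)\le W\sigma_{i-1}$.

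For $i>j$ we use $\sigma_i(E_+)\le\sigma_i+\|E_+-E\|\le\sigma_i+\theta/r$. Adding the weighted inequalities gives

$$\Phi(E_+)\le\Phi(E)-W^{n-j}\sigma_j+\frac\theta r\,\frac{W^{n-j}}{W-1}\le\Phi(E)-W^{n-j}\frac{r\theta}4.\qquad\square$$

In the next proof, the idea of bounding $\|B_k\|$ by accumulated step lengths goes back to Powell [1975], and the count of accepted steps is adapted from Powell [1984].

**LEMMA 2.2.** *Suppose that (A1) holds. Then $e_k\to0$ r-linearly, and there is $\vartheta<1$ such that $h_{k+1}\le\vartheta h_k$ for every accepted step. Moreover $\sum_k\epsilon_k<\infty$, $\sum_{k\in\mathcal U}\theta_k<\infty$, and $\{B_k\}$ converges.*

*Proof.* Let $G_k=\int_0^1\nabla^2f(x_k+\zeta s_k)\,d\zeta$. Then $v_k=-(B_k-G_k)s_k$ and $\|G_k-A\|\le\mu\epsilon_k$. For $k\in\mathcal U$, Lemma 2.1 with $E=B_k-G_k$ gives

$$\Phi(B_{k+1}-G_k)\le\Phi(B_k-G_k)-r\theta_k/4,$$

which is also true if $v_k=0$. Replacing $G_k$ by $A$ costs at most $C\epsilon_k$. Summing,

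$$\|B_k-A\|+\frac r4\sum_{j<k,\ j\in\mathcal U}\theta_j\le C\Big(1+\sum_{j<k}\epsilon_j\Big). \tag{2.8}$$

Put $M_k=1+\max_{j\le k}\|B_j\|$ and $H_k=1+\sum_{j<k}h_j^\nu$. We have $\epsilon_j\le C(h_j^\nu+\|s_j\|^\nu)$. Accepted steps obey (2.5), and rejected steps obey

$$\|s_j\|^\nu\le\frac{\Delta_j^\nu-\Delta_{j+1}^\nu}{1-\tau_1^\nu}.$$

The total decrease of $\Delta_j^\nu$ over $j<k$ is at most $\Delta_0^\nu$ plus its total increase. An increase occurs only at an accepted step with $\Delta_j\le\|s_j\|/0.8\le Ch_j$. Therefore

$$\sum_{j<k}\epsilon_j\le CH_k,\qquad M_k\le CH_k. \tag{2.9}$$

By (2.2) and (2.7), $\mathrm{pred}_k\ge ch_k\min\{\Delta_k,h_k/M_k\}$ and $|\mathrm{pred}_k-\mathrm{ared}_k|\le CM_k\Delta_k^2$. So the radius is not reduced when $\Delta_kM_k/h_k$ is below some positive constant. As $h_k/M_k$ is nonincreasing, induction gives

$$\Delta_k\ge ch_k/M_k\quad\text{for all }k. \tag{2.10}$$

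Consequently

$$h_{k+1}^2\le(1-c/M_k)h_k^2\quad\text{for accepted steps.} \tag{2.11}$$

The sequence $a_k=h_k^\nu/M_k$ is nonincreasing. By (2.11), $a_k\le C(h_k^\nu-h_{k+1}^\nu)$ at accepted steps, so its sum over those steps is finite. Choose $\alpha\in(0,1)$ with $\tau=\tau_2^\alpha\tau_1^{1-\alpha}<1$, and let $k\ge1$.

If fewer than $\alpha k$ of the first $k$ steps are accepted, then $\Delta_k\le\Delta_0\tau^k$, and (2.10) gives $a_k\le C\tau^{\nu k}$. Otherwise $a_k\le a_{i(k)}$, where $i(k)<k$ is the $\lceil\alpha k\rceil$th accepted iteration. Each index equals $i(k)$ for at most $\lceil1/\alpha\rceil$ values of $k$. Hence $\sum_k a_k<\infty$.

By (2.9), $H_{k+1}=H_k+M_ka_k\le(1+Ca_k)H_k$. Thus $H_k$ and $M_k$ are bounded, and (2.8) and (2.9) give the two finite sums. The matrices converge because $\|B_{k+1}-B_k\|\le\theta_k/r$ for $k\in\mathcal U$. Inequality (2.11) now supplies $\vartheta$. Finally, the two cases above give $h_k\le C\tau^k$ and $h_k\le h_0\vartheta^{\alpha k}$, respectively. $\square$

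The following consequence is argued as in Lemma 2.4 of Byrd, Khalfan, and Schnabel [1996].

**LEMMA 2.3.** *Suppose that (A1) holds. As $k\to\infty$ in $\mathcal U$, $\|(B_k-A)s_k\|=o(\|s_k\|)$ and $\rho_k\to1$. In particular, every sufficiently late iteration with $\rho_k\le0.75$ is skipped.*

*Proof.* We have $\|(B_k-A)s_k\|\le(\theta_k+\mu\epsilon_k)\|s_k\|$, which gives the first claim. For large $k\in\mathcal U$ it follows that $0<\mathrm{pred}_k\le\|g_k\|\|s_k\|-\mu\|s_k\|^2/4$, so $\|g_k\|\ge\mu\|s_k\|/4$. Then $\mathrm{pred}_k\ge c\|s_k\|^2$ by (2.2), and $\rho_k\to1$ by (2.7). $\square$

So far nothing is known about the quality of the steps at skipped iterations. The next lemma shows that, once the radius is large, a slow step can be followed only by slow steps. Fast convergence at the updating iterations therefore forces fast convergence at the skipped ones.

**LEMMA 2.4.** *Suppose that (A1) holds and that $\Delta_k/h_k\to\infty$. Then:*

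(a) *All sufficiently late accepted steps have $\|s_k\|<0.8\Delta_k$ and $B_ks_k=-g_k$.*

(b) *Along the accepted iterations, $q_k=\|g_{k+1}\|/\|g_k\|$ either tends to zero or is bounded away from zero. It tends to zero if $\mathcal U$ is infinite.*

(c) *If (2.4) holds, only finitely many steps are rejected.*

*Proof.* Infinitely many steps are accepted, since $0<e_k\to0$. Part (a) follows from (2.5) and (2.3).

For (b), let $E=\lim B_k-A$, and let $\Pi$ be the orthogonal projector on the null space of $E$. At late accepted iterations $\|s_k\|$ and $\|g_k\|$ are within constant factors of each other, and

$$g_{k+1}=v_k=-Es_k+o(\|g_k\|).$$

Since $\Pi E=0$ and $\|(I-\Pi)s\|\le C\|Es\|$ for all $s$,

$$\|\Pi g_{k+1}\|=o(\|g_k\|),\qquad\|(I-\Pi)s_k\|\le C\|g_{k+1}\|+o(\|g_k\|). \tag{2.12}$$

Also

$$(1-\epsilon_k)\mu\|s_k\|^2\le s_k^Ty_k=s_k^Tg_{k+1}-s_k^T\Pi g_k-g_k^T(I-\Pi)s_k.$$

Divide by $\|g_k\|^2$ and use (2.12). We obtain $c_1>0$ such that, at all late accepted iterations,

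$$q_k+\frac{\|\Pi g_k\|}{\|g_k\|}\ge2c_1. \tag{2.13}$$

Suppose that $q_k$ does not tend to zero along the accepted iterations. Then for some $\delta\in(0,c_1]$ there are arbitrarily late accepted iterations $k$ with $q_k\ge\delta$. Let $k'$ be the next accepted iteration after such a $k$, so that $g_{k'}=g_{k+1}$. If $k$ exceeds a bound depending on $\delta$, then (2.12) gives $\|\Pi g_{k'}\|\le c_1\|g_{k'}\|$, and (2.13) gives $q_{k'}\ge c_1\ge\delta$. By induction $q_k\ge\delta$ at all later accepted iterations.

If $\mathcal U$ is infinite this is impossible. Late iterations in $\mathcal U$ are accepted by Lemma 2.3, and they have $q_k\le C\theta_k\to0$.

For (c), infinitely many rejections would give an arbitrarily late rejected iteration $k$ followed by an accepted one. By Lemma 2.3, $k$ is skipped. Then (a) and (2.4) give $s_{k+1}=s_k$, so $\rho_{k+1}=\rho_k$, a contradiction. $\square$

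We can now prove the first main result. Like Lemma 2.6 of Byrd, Khalfan, and Schnabel [1996], its proof follows the ratio $\Delta_k/h_k$.

**THEOREM 2.5.** *Consider Algorithm 2.1 with any $r\in(0,1)$, and suppose that (A1) and (2.4) hold. If*

$$\limsup_{k\to\infty}\frac{N_k}k\le\delta_*, \tag{2.14}$$

*then all but finitely many steps are accepted and satisfy $B_ks_k=-g_k$, and*

$$\frac{e_{k+1}}{e_k}\to0.$$

*Whether or not (2.14) holds, either $e_{k+1}/e_k\to0$ or $0<\limsup e_k^{1/k}<1$.*

*Proof.* Every iteration multiplies $\Delta_k/h_k$ by at least $\tau_1$. A late iteration in $\mathcal U$ has $\rho_k>0.75$, and we claim that it multiplies this ratio by at least $\tau_2/\vartheta$. If $\|s_k\|\ge0.8\Delta_k$, this follows from Step 3 and Lemma 2.2. Otherwise the radius is unchanged and $g_{k+1}=v_k$, so $h_{k+1}\le C\theta_kh_k$ with $\theta_k\to0$.

Since $(1-\delta_*)\log\tau_2+\delta_*\log\tau_1=0$, condition (2.14) gives

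$$\liminf_{k\to\infty}\frac1k\log\frac{\Delta_k}{h_k}\ge(1-\delta_*)\log\frac1\vartheta>0.$$

Also $\mathcal U$ is infinite, because $\delta_*<1$. Lemma 2.4 gives the first assertion.

For the second, Lemma 2.2 gives $\limsup e_k^{1/k}<1$. If $e_k^{1/k}\to0$, then $\Delta_k/h_k\ge\Delta_0\tau_1^k/h_k\to\infty$, and $q_k$ cannot be bounded away from zero. Lemma 2.4 again gives $e_{k+1}/e_k\to0$. $\square$

These proofs use only the fact that the updates that are made satisfy (1.3). They remain valid if further updates are omitted for other reasons, provided that those are counted as skipped.

The constant $\delta_*$ is best possible, even when (2.1) is solved exactly. Recall from Moré and Sorensen [1983] that a feasible $s_k$ solves (2.1) if and only if there is $\lambda_k\ge0$ with

$$(B_k+\lambda_kI)s_k=-g_k,\qquad B_k+\lambda_kI\succeq0,\qquad\lambda_k(\Delta_k-\|s_k\|)=0. \tag{2.15}$$

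Such steps satisfy (2.2) and (2.3).

**THEOREM 2.6.** *Let $\eta,r,\tau_1,\tau_2$ be any admissible parameters, and let $\delta\in(\delta_*,1)$. There are a strongly convex quartic polynomial on $R^3$ and a run of Algorithm 2.1 with exact steps, satisfying (A1) and (2.4), such that*

$$N_k/k\to\delta\qquad\text{and}\qquad\inf_k e_{k+1}/e_k>0.$$

*The example has $\kappa\le Cr^{-2}$, with $C$ independent of $r$.*

*Proof.* Let $a=\delta/(1-\delta)$. The inequality $\delta>\delta_*$ says that $\tau_2\tau_1^a<1$. Hence

$$u(\psi)=\sum_{i=0}^\infty\tau_2^i\tau_1^{\lfloor\psi+ia\rfloor},\qquad\psi\ge0,$$

is finite and nonincreasing. It satisfies

$$u(\psi)=1+\tau_2u(\psi+a)\quad(\psi<1),\qquad u(\psi)=\tau_1u(\psi-1)\quad(\psi\ge1). \tag{2.16}$$

For $\psi<1$, termwise comparison gives $u(\psi)\ge u(1)+1-\tau_1>1$. Choose $\beta>0$ with

$$u(1)<1+\beta<u(1)+1-\tau_1.$$

Set $\psi_0=0$. Let $\psi_{k+1}=\psi_k+a$ if $\psi_k<1$, and $\psi_{k+1}=\psi_k-1$ otherwise. This sequence is bounded, so the second case has limiting frequency $a/(1+a)=\delta$.

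With $K\ge3$ and $\ell\ge1$ to be chosen, let

$$f(x)=\tfrac12x_{(1)}^2+\tfrac14x_{(1)}^4+\tfrac K2\big[(x_{(2)}+\ell x_{(3)})^2+\ell^2x_{(3)}^2\big].$$

Take $\xi_0>0$ small and $b_0=1$. We show by induction that the following form, which at $k=0$ defines the starting data, is preserved:

$$x_k=(\xi_k,0,0)^T,\qquad \Delta_k=\xi_k/u(\psi_k),\qquad B_k=\mathrm{diag}(b_k,-\beta,1),$$

with $0<\xi_k\le\xi_0$ and $1\le b_k\le1+3\xi_0^2$. Put

$$\bar\Delta_k=\frac{\xi_k+\xi_k^3}{b_k+\beta}=\frac{\xi_k}{1+\beta}\,(1+O(\xi_0^2)).$$

Suppose that $\psi_k<1$. Then $\Delta_k<\min\{\xi_k,\bar\Delta_k\}$, and (2.15) gives $s_k=(-\Delta_k,0,0)^T$. We have $\mathrm{pred}_k\ge\Delta_k^2/4$ and $|\mathrm{ared}_k-\mathrm{pred}_k|\le\frac32\xi_0^2\Delta_k^2$. So the step is accepted and the radius is enlarged. By (2.16), $\xi_{k+1}=\xi_k-\Delta_k=\Delta_{k+1}u(\psi_{k+1})$. The vector $v_k$ is parallel to $s_k$, so the update is made, and it gives $b_{k+1}=1+\xi_k^2+\xi_k\xi_{k+1}+\xi_{k+1}^2$.

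Suppose that $\psi_k\ge1$. Then $\bar\Delta_k/\Delta_k$ is at most a constant less than one. The solutions of (2.15) have $\lambda_k=\beta$ and

$$s_k=(-\bar\Delta_k,s_{(2)},0)^T,\qquad |s_{(2)}|=(\Delta_k^2-\bar\Delta_k^2)^{1/2}\ge c_2\Delta_k,$$

where $c_2\in(0,1)$ is independent of $K$, $\ell$, and $r$. Now $f(x_k+s_k)\ge Kc_2^2\Delta_k^2/2$, while $f(x_k)\le\xi_k^2\le u(1)^2\Delta_k^2$. For a large fixed $K$ the step is rejected, and (2.16) gives the required form of $\Delta_{k+1}$.

In this case $v_k=(v_{(1)},(K+\beta)s_{(2)},K\ell s_{(2)})^T$ with $|v_{(1)}|\le\Delta_k$. Hence

$$|s_k^Tv_k|\le(1+K+\beta)\Delta_k^2,\qquad\|s_k\|\|v_k\|\ge c_2K\ell\Delta_k^2.$$

With $\ell=2(1+K+\beta)/(c_2Kr)$ the update is skipped. This completes the induction.

Thus $N_k/k\to\delta$ and $e_{k+1}/e_k\ge\beta/(1+\beta)$. All steps lie on the boundary, so (2.4) is vacuous. The lower $2\times2$ block of $A$ has determinant $K^2\ell^2$ and trace at most $3K\ell^2$. Its eigenvalues lie in $[K/3,3K\ell^2]$, so $\kappa\le3K\ell^2$. $\square$

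In this run the skipped iterations are exactly the rejected ones. It is therefore also a run of the variant that updates only after accepted steps, in which the matrices are bounded and every attempted update passes (1.3). This confirms the suggestion of Byrd, Khalfan, and Schnabel [1996] that their theorem needs the updates at rejected steps.

## 3. Results for exact steps.

The example in Theorem 2.6 is ill conditioned when $r$ is small. We now show that this is unavoidable. If the steps are exact and $r$ is small relative to $1/\kappa$, the frequency of the updates does not matter.

Throughout this section (A1) holds, every step satisfies (2.15), and an update is skipped only when (1.3) fails. Define $t>0$ and $r_*$ by

$$\sum_{i=0}^\infty\min\{72t,\ 64\kappa^2\tau_2^{-i}\}=\frac14,\qquad r_*=\frac{\sqrt t}{160\kappa}. \tag{3.1}$$

In particular $72t\le1/4$. Splitting the sum where $\tau_2^i$ passes $\kappa^2$, and using $\min\{a,b\}\le\sqrt{ab}$ in the tail, bounds it by

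$$72t\Big(1+\frac{2\log\kappa}{\log\tau_2}\Big)+\frac{68\sqrt t}{1-\tau_2^{-1/2}}.$$

It follows that

$$r_*\ge\frac{c(\tau_2)}{\kappa\sqrt{1+\log\kappa}}.$$

The number $r_*$ does not depend on $n$, on the starting data, or on the size of the matrices $B_k$. For $\tau_2=2$ and $\kappa\le10^3$ we have $t\ge10^{-5}$, so the value $r=10^{-8}$ suggested by Nocedal and Wright [2006] is below $r_*$.

The difficulty is that skipped iterations may keep reducing the radius. We first show that a late step can have a poor ratio only if it is very short compared with the gradient.

**LEMMA 3.1.** *Suppose that $r\sqrt\kappa\le1/20$. If $k$ is sufficiently large and $\rho_k\le0.75$, then*

$$-g_k^Ts_k\le s_k^T(A+\lambda_kI)s_k\le\frac{100r^2\|g_k\|^2}{\mu+\lambda_k} \tag{3.2}$$

*and $\|B_k\|\ge\mu/(100r^2)$.*

*Proof.* Drop the index $k$. Put $m=s^T(A+\lambda I)s$ and $m'=s^T(B+\lambda I)s=-g^Ts$. Then $2\,\mathrm{pred}=m'+\lambda\|s\|^2\ge m'$. By (2.6) and (2.7), both $s^Tv$ and $2(\mathrm{pred}-\mathrm{ared})$ equal $m-m'+o(m)$. So $\rho\le0.75$ implies

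$$m'\le(\tfrac45+o(1))m,\qquad s^Tv\ge(\tfrac15-o(1))m.$$

We also have $v=g+y+\lambda s$, together with

$$\|y+\lambda s\|\le(1+\epsilon)\sqrt{(L+\lambda)m},\qquad\|s\|\le\sqrt{m/(\mu+\lambda)}.$$

The iteration is skipped by Lemma 2.3, so

$$(\tfrac15-o(1))m\le r\|s\|\|v\|\le r\|g\|\sqrt{\frac m{\mu+\lambda}}+(1+\epsilon)r\sqrt\kappa\,m.$$

For large $k$ this gives $m/10\le r\|g\|\sqrt{m/(\mu+\lambda)}$, and (3.2) follows. Finally, $\|g\|^2\le(\|B\|+\lambda)m'$ by (2.15). Hence $\|B\|+\lambda\ge(\mu+\lambda)/(100r^2)$, which gives the last claim because $100r^2\le1$. $\square$

At such an iteration the gradient lies mostly in directions where $B_k$ greatly overestimates the curvature. We will show that it stays there while the matrix is unchanged, and that no late update can be made from such a gradient.

To measure this property, associate with a symmetric matrix $B$ the quantities

$$\lambda_-=\max\{0,-\lambda_{\min}(B)\},\qquad\omega=\frac\mu{4(L+\lambda_-)}\le\frac14,$$

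$$\hat B=A^{-1/2}(B+2\lambda_-I)A^{-1/2}\succeq0,\qquad X=(I+t\hat B)^{-1}.$$

Since $(L+\lambda_-)/(\mu+\lambda_-)\le\kappa$,

$$\frac L{\mu+\lambda_-}\le4\kappa^2\omega. \tag{3.3}$$

Let $P$ be the orthogonal projector on the eigenspaces of $\hat B$ with eigenvalue at least one. With the convention $\Psi(0)=0$, define

$$\Psi(p)=\frac{p^TXp}{\|p\|^2},\qquad V(p)=\max\{\Psi(p),\ \Psi(Pp)+64t\omega\}.$$

The eigenvalues of $X$ lie in $(0,1/(1+t)]$ on the range of $P$ and in $(1/(1+t),1]$ on its orthogonal complement. Hence, for $p\ne0$,

$$0\le\Psi(p)-\Psi(Pp)\le\frac{\|p-Pp\|^2}{\|p\|^2}\le(1+t)\Psi(p). \tag{3.4}$$

For unit vectors $p$ and $q$, the nonzero eigenvalues of $qq^T-pp^T$ are plus and minus the sine of the angle between them. As $0\preceq X\preceq I$, it follows that $\Psi(q)\le\Psi(p)+\|q-p\|/\|p\|$ for all $q$ and all $p\ne0$. If $\Psi(p)\le1/2$, then $\|Pp\|\ge\|p\|/2$ by (3.4). Therefore

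$$V(q)\le V(p)+2\frac{\|q-p\|}{\|p\|}\qquad\text{when }p\ne0\text{ and }\Psi(p)\le\tfrac12. \tag{3.5}$$

Finally, put $p_k=A^{-1/2}g_k$, $w_k=A^{1/2}s_k$, and $z_k=\sqrt L\,\Delta_k/h_k$. By (2.6),

$$\|p_{k+1}-p_k-w_k\|\le\epsilon_k\|w_k\|\quad\text{for accepted steps.} \tag{3.6}$$

**LEMMA 3.2.** *Let $k$ be sufficiently large, and form $V$ and $\omega$ from $B=B_k$. Suppose that $\rho_k>0.75$ and $V(p_k)\le\omega$. If $\lambda_k=0$, then*

$$V(p_{k+1})\le V(p_k)+8\epsilon_k.$$

*If $\lambda_k>0$, then $z_k\le32\kappa^2\omega$ and*

$$V(p_{k+1})\le V(p_k)+8\epsilon_k+\min\{72t\omega,2z_k\}.$$

*Proof.* Since $\|p_k\|^2/h_k^2\to2$, we may assume that $h_k\le\|p_k\|\le2h_k$ and $\epsilon_k\le1/6$. Drop the index $k$, and put $\bar p=p+w$ and $d^2=2\,\mathrm{pred}=s^T(B+2\lambda I)s$. As $\lambda\ge\lambda_-$, the number $d^2$ is at least each of $w^T\hat Bw$, $-g^Ts$, and $\lambda_-\|s\|^2$. By (2.6),

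$$\tfrac34d^2<2\,\mathrm{ared}\le-2g^Ts-(1-\epsilon)\|w\|^2.$$

This gives first $\|w\|^2\le\frac32d^2$, and then

$$\|p\|^2-\|\bar p\|^2=-2g^Ts-\|w\|^2\ge\tfrac12d^2. \tag{3.7}$$

We next bound $\Psi(\bar p)$. Put $\hat d=d/\|p\|$, so that $\hat d^2\le2$, and $\psi=(1+8t)\Psi(p)\le1/2$. The matrix $Y=I-X=t\hat BX$ is positive semidefinite, and $tX\hat BX\preceq X$. The Cauchy–Schwarz inequality for the form $\hat B$ gives $|p^TYw|\le\hat d\sqrt{t\Psi(p)}\,\|p\|^2$. Thus

$$\frac{\bar p^TY\bar p}{\|p\|^2}\ge1-\Psi(p)-2\hat d\sqrt{t\Psi(p)}\ge1-\psi-\frac{\hat d^2}8\ge\frac14.$$

In particular $\|\bar p\|\ge\|p\|/2$. Moreover $\|\bar p\|^2\le(1-\hat d^2/2)\|p\|^2$ by (3.7), and

$$\Big(1-\psi+\frac{\hat d^2}8\Big)\Big(1-\frac{\hat d^2}2\Big)\le1-\psi-\frac{\hat d^2}8.$$

It follows that $1-\Psi(\bar p)\ge1-\psi+\hat d^2/8$, and so

$$\Psi(\bar p)\le\Psi(p)+8t\omega-\hat d^2/8. \tag{3.8}$$

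By (3.7), $\|w\|\le2\|p\|$. Hence (3.5) and (3.6) give $V(p_{k+1})\le V(\bar p)+8\epsilon_k$, and it remains to bound $V(\bar p)$.

Suppose that $\lambda=0$. Then $\lambda_-=0$ and $p=-\hat Bw$. In an orthonormal eigenbasis of $\hat B$, with eigenvalues $b_i$,

$$\|p-Pp\|^2=\sum_{b_i<1}b_i^2w_{(i)}^2\le w^T\hat Bw\le d^2.$$

So $\hat d^2\ge\Psi(p)-\Psi(Pp)$ by (3.4), and (3.8) gives

$$\Psi(\bar p)\le\tfrac78\Psi(p)+\tfrac18\big(\Psi(Pp)+64t\omega\big)\le V(p).$$

The number $\Psi(Pp)$ is the mean of $1/(1+tb_i)$ over $b_i\ge1$, with weights $p_{(i)}^2$. Passing to $\bar p$ multiplies these weights by $(1-1/b_i)^2$. This factor increases with $b_i$, while $1/(1+tb_i)$ decreases. By Chebyshev's sum inequality, $\Psi(P\bar p)\le\Psi(Pp)$. Hence $V(\bar p)\le V(p)$.

Suppose that $\lambda>0$. By (3.4) and (3.8), $V(\bar p)\le\Psi(\bar p)+64t\omega\le V(p)+72t\omega$. By (3.5), $V(\bar p)\le V(p)+2\|w\|/\|p\|\le V(p)+2z$. Finally $\|s\|=\Delta$, and (3.7) gives $2\|g\|\Delta\ge\frac12(\mu+\lambda_-)\Delta^2$. Since $\|g\|\le2\sqrt L\,h$, we get $z\le8L/(\mu+\lambda_-)\le32\kappa^2\omega$ from (3.3). $\square$

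This leads to the second main result.

**THEOREM 3.3.** *Consider Algorithm 2.1 with exact steps and $r\le r_*$, and suppose that (A1) holds. If infinitely many updates are made, then $\rho_k>0.75$, $B_k\succeq0$, and $B_ks_k=-g_k$ for all large $k$, and*

$$\frac{e_{k+1}}{e_k}\to0.$$

*Proof.* It suffices to show that $\rho_k>0.75$ for all large $k$. Then all late steps are accepted and $\Delta_k$ is bounded away from zero, so Lemma 2.4 and (2.15) give the rest.

Suppose instead that $\rho_k\le0.75$ infinitely often. By Lemma 2.3 there are arbitrarily large $j<l$ such that $\rho_j\le0.75$, $l\in\mathcal U$, the iterations $j,\dots,l-1$ are skipped, and $\rho_k>0.75$ for $j<k<l$. Form $\Psi$, $V$, and $\omega$ from $B=B_j=\dots=B_l$. Since $\{B_k\}$ is bounded, $\omega$ has a positive lower bound independent of $j$. We may therefore assume that $8\sum_{k\ge j}\epsilon_k\le\omega/4$.

Put $Z=A+t(B+2\lambda_-I)$, so that $p_k^TXp_k=g_k^TZ^{-1}g_k$.

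*Iteration $j$.* We have $Z\succeq t[(B+\lambda_-I)+(\mu+\lambda_-)I]$ and $\lambda_j\ge\lambda_-$. Hence

$$0\preceq B+\lambda_jI\preceq\frac{\mu+\lambda_j}{t(\mu+\lambda_-)}\,Z.$$

Apply the Cauchy–Schwarz inequality for the form $B+\lambda_jI$ to $Z^{-1}g_j$ and $s_j$. With (3.2) this gives

$$g_j^TZ^{-1}g_j\le\frac{\mu+\lambda_j}{t(\mu+\lambda_-)}(-g_j^Ts_j)\le\frac{100r^2\|g_j\|^2}{t(\mu+\lambda_-)}.$$

By (3.2), the last expression also bounds $\|w_j\|^2$. By (3.3) and (3.1), it is at most $\zeta^2\|p_j\|^2$, where

$$\zeta^2=400r^2\kappa^2\omega/t\le\omega/64.$$

Whether or not step $j$ is accepted, $\|p_{j+1}-p_j\|\le2\zeta\|p_j\|$. Therefore $\sqrt{\Psi(p_{j+1})}\le3\zeta/(1-2\zeta)\le4\zeta$, and

$$V(p_{j+1})\le16\zeta^2+64t\omega\le\omega/2.$$

*Iterations between $j$ and $l$.* On these iterations $z_k$ does not decrease, and it is multiplied by at least $\tau_2$ whenever $\lambda_k>0$. Suppose that $j<k<l$ and that $V(p_i)\le\omega$ for $j<i\le k$. List those $i\in(j,k]$ with $\lambda_i>0$ in reverse order. By Lemma 3.2, their values $z_i$ are at most $32\kappa^2\omega$, $32\kappa^2\omega/\tau_2$, and so on. Summing the inequalities of that lemma and using (3.1),

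$$V(p_{k+1})\le\frac\omega2+\frac\omega4+\omega\sum_{i=0}^\infty\min\{72t,64\kappa^2\tau_2^{-i}\}=\omega.$$

By induction,

$$\Psi(p_l)\le V(p_l)\le\omega. \tag{3.9}$$

*Iteration $l$.* Put $m=s_l^T(A+\lambda_lI)s_l$. By Lemma 2.3, $Bs_l=As_l+o(\|s_l\|)$. Hence

$$-g_l^Ts_l=(1+o(1))m,\qquad\|g_l\|^2\le(1+o(1))(L+\lambda_l)m,$$

and

$$s_l^TZs_l\le(1+t+o(1))\,s_l^T(A+\lambda_-I)s_l\le(1+t+o(1))\frac{L+\lambda_-}{L+\lambda_l}\,m.$$

The last inequality holds because $(a+\lambda_-)/(a+\lambda_l)$ is nondecreasing in $a>0$. Consequently

$$g_l^TZ^{-1}g_l\ge\frac{(g_l^Ts_l)^2}{s_l^TZs_l}\ge\frac{(1-o(1))\|g_l\|^2}{(1+t)(L+\lambda_-)}.$$

Since $\|p_l\|^2\le\|g_l\|^2/\mu$, we obtain $\Psi(p_l)\ge(1-o(1))\,4\omega/(1+t)$. For large $j$ this contradicts (3.9). $\square$

Theorem 2.6 shows that $r_*$ cannot be replaced by a sufficiently large multiple of $\kappa^{-1/2}$. We have not determined the best power of $\kappa$ between $-1$ and $-1/2$.

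It remains to examine runs that stop updating. Call $B$ *resonant* if $B\succeq0$ and $A^{-1}B$ has distinct positive eigenvalues $b$ and $b'$ with

$$\frac1b+\frac1{b'}=2.$$

The next theorem makes no assumption about which updates are skipped.

**THEOREM 3.4.** *Consider Algorithm 2.1 with exact steps and $r\le r_*$, and suppose that (A1) holds. If convergence is not q-superlinear, then all sufficiently late updates are skipped, and the final matrix $B$ either is resonant or satisfies $\|B\|\ge\mu/(100r^2)$.*

*Proof.* By Theorem 3.3, $\mathcal U$ is finite. Suppose that $\|B\|<\mu/(100r^2)$. By Lemma 3.1, $\rho_k>0.75$ for all large $k$, so Lemma 2.4 applies. Thus eventually $\lambda_k=0$, $B\succeq0$, and $p_k=-\hat Bw_k$. Moreover $\|p_{k+1}\|/\|p_k\|$ is bounded away from zero.

By (3.6) and (2.5), $p_{k+1}=p_k+w_k+o(\|p_k\|)$. Both $p_k$ and $p_{k+1}$ lie in the range of $\hat B$, so the component of $w_k$ in the null space is $o(\|p_k\|)$. With $\hat B^+$ the pseudoinverse, we get

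$$w_k=-\hat B^+p_k+o(\|p_k\|),\qquad p_{k+1}=Tp_k+o(\|p_k\|),$$

where $T$ is the restriction of $I-\hat B^+$ to the range of $\hat B$.

Let $\Omega$ be the nonempty compact set of cluster points of $p_k/\|p_k\|$. For $p\in\Omega$ we have $Tp\ne0$ and $Tp/\|Tp\|\in\Omega$. If $B$ is not resonant, no two nonzero eigenvalues of $T$ are negatives of each other. Then $T^{2i}p/\|T^{2i}p\|$ converges to an eigenvector of $T$ with eigenvalue $1-1/b\ne0$, and this eigenvector lies in $\Omega$.

Along a subsequence, therefore, $s_k/\|s_k\|\to s$ with $Bs=bAs$, and $v_k/\|s_k\|\to(1-b)As\ne0$. On this subsequence

$$\frac{|s_k^Tv_k|}{\|s_k\|\|v_k\|}\to\frac{s^TAs}{\|As\|}\ge\kappa^{-1/2}>r.$$

So $\mathcal U$ is infinite, a contradiction. $\square$

Both exceptions occur for every $r\in(0,1)$, already for $f(x)=\frac12\|x\|^2$ on $R^2$.

*Example 1.* Take $B_0=\mathrm{diag}(2/3,2)$, which is resonant, with $x_0=(1,\sqrt3)^T$ and $\Delta_0=3$. Every step is a quasi-Newton step with $\rho_k=1$, $v_k\ne0$, and $s_k^Tv_k=0$. All updates are skipped, and $x_k=2^{-k}((-1)^k,\sqrt3)^T$.

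*Example 2.* Take $B_0=\mathrm{diag}(-1,b)$, $x_0=(0,1)^T$, and $\Delta_0=b^{-1/2}$, with $b$ large. The constants in this example depend only on $\eta$, $\tau_1$, and $\tau_2$. While the matrix is unchanged we have $\lambda\ge1$, $\|s\|=\Delta$, and $s_{(2)}=-x_{(2)}/(b+\lambda)$. Thus each iteration multiplies $x_{(2)}$ by a factor in $[1-1/b,1]$.

Put $\hat x=\sqrt b\,|x_{(1)}|/x_{(2)}$, $\hat\Delta=\sqrt b\,\Delta/x_{(2)}$, and $K=3/(\eta\tau_1)$. We claim that the bounds

$$\hat x\le K,\qquad\tau_1/2\le\hat\Delta\le2\tau_2(2K+1) \tag{3.10}$$

are preserved. Steps along the coordinate axes show that $\mathrm{pred}\ge\max\{|x_{(1)}|\Delta,\ x_{(2)}^2/(2b)\}$. Also $\mathrm{pred}-\mathrm{ared}\le\Delta^2$. So the radius is not reduced when $\hat\Delta\le1/2$, which preserves the lower bound on $\hat\Delta$.

A rejected step preserves the two upper bounds. An accepted step has $\|x+s\|^2\le\|x\|^2-2\eta|x_{(1)}|\Delta$, whence

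$$\frac{b(x_{(1)}+s_{(1)})^2}{x_{(2)}^2}\le\hat x^2+2-\eta\tau_1\hat x\le K^2-1.$$

In particular it has $\hat\Delta\le2K+1$. For large $b$ these inequalities preserve both upper bounds.

Under (3.10), $\lambda\le1+\|x\|/\Delta\le C\sqrt b$. Since $v=(2s_{(1)},(1-b)s_{(2)})^T$,

$$|s^Tv|\le Cx_{(2)}^2/b,\qquad\|s\|\|v\|\ge cx_{(2)}^2/\sqrt b.$$

For $b\ge Cr^{-2}$ all updates are therefore skipped, and $e_k\ge(1-1/b)^k$. The matrix is not resonant, so the order $r^{-2}$ in Theorem 3.4 is best possible.

Resonance is an exact relation between $A$ and a matrix computed from finitely many gradients, and a small random change of $f$ destroys it. To make this precise, let $f\in C^3(R^n)$ be strongly convex. Let $\chi$ be a $C^\infty$ function that equals one near the origin and vanishes outside the unit ball. Put

$$f_\xi(x)=f(x)+\tfrac12(x-x_*)^TA(x-x_*)\sum_{j=1}^\infty\xi_j\,\chi\big(j(x-x_*)\big),$$

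where the $\xi_j$ are independent and uniform on $[-\varepsilon2^{-j},\varepsilon2^{-j}]$. Each derivative of $f_\xi-f$ is uniformly $O(\varepsilon)$. For small $\varepsilon>0$, $f_\xi$ is strongly convex, with minimizer $x_*$ and Hessian $(1+\sum_j\xi_j)A$ there. In particular $\kappa$ and $r_*$ are unchanged.

**COROLLARY 3.5.** *Fix such $f$ and $\varepsilon$, any starting data, $r\le r_*$, and a Borel rule that selects an exact step from $(g_k,B_k,\Delta_k)$. With probability one, Algorithm 2.1 applied to $f_\xi$ terminates at $x_*$, or converges q-superlinearly, or generates a matrix of norm at least $(1-\varepsilon)\mu/(100r^2)$.*

*Proof.* By Theorem 3.4 it suffices to show that, almost surely, no $B_k$ is resonant for $f_\xi$. Let $\mathcal E_{k,j}$ be the event that $B_k$ is defined and resonant, and that neither $x_0$ nor any of the first $k$ trial points satisfies $0<\|x-x_*\|\le1/j$. These countably many events cover the event that some $B_k$ is resonant.

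Fix all $\xi_i$ with $i\ne j$, and suppose that $\mathcal E_{k,j}$ occurs for one value of $\xi_j$. Changing $\xi_j$ alters none of the function values and gradients used in the first $k$ iterations, so it leaves $B_k$ unchanged. Resonance requires

$$\Big(1+\sum_i\xi_i\Big)\Big(\frac1b+\frac1{b'}\Big)=2$$

for two positive eigenvalues $b,b'$ of $A^{-1}B_k$. Only finitely many values of $\xi_j$ satisfy such an equation. By Fubini's theorem, $\mathcal E_{k,j}$ has probability zero. $\square$
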